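# The Competition Complexity of Prophet Inequalities with Few Price Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts item prices to $k$ independent copies of a set of buyers, and wants a $(1-\varepsilon)$ fraction of the expected optimal welfare of one copy. For XOS buyers, Brustle, Correa, Dütting, Ezra, Feldman and Verdugo showed that $O(1/\varepsilon)$ copies suffice with static prices, and that $O(\log(1/\varepsilon))$ suffice if prices change after every copy. We ask how far the number of price changes can be reduced.

If the seller posts at most $r$ price vectors, the worst-case number of copies for XOS buyers lies between $\varepsilon^{-1/r}/(2^{13}r)$ and $r\varepsilon^{-1/r}$. It is thus $\Theta(\varepsilon^{-1/r})$ for every fixed $r$, and a polylogarithmic number of copies requires $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ price vectors. For every fixed $r$, we prove the same lower bound, up to logarithmic factors, for coverage valuations and hence for submodular ones.

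Both lower bounds use i.i.d. buyers and a number of items that grows with $1/\varepsilon$. They allow the seller to choose the prices, and the times at which they change, adaptively.

## 1 Introduction

In an online combinatorial auction, buyers with valuations drawn from known distributions arrive one at a time. For XOS buyers, posted item prices guarantee half the expected welfare of a prophet who sees all valuations in advance [8]. Brustle et al. [2] asked how many independent copies of the buyers the seller needs in order to raise this fraction to $1-\varepsilon$. This number is the *competition complexity*.

For one item and atomless distributions, a fixed price already does well. It needs $\Theta(\log(1/\varepsilon))$ copies, while a new price for each copy needs $\Theta(\log\log(1/\varepsilon))$ [2, Theorems 1 and 2]. For submodular and XOS auctions, the same paper proves two upper bounds: $O(\log(1/\varepsilon))$ with a new price vector for each copy, and $O(1/\varepsilon)$ with static prices [2, Theorems 3 and 4]. It asks whether static prices can also achieve the logarithmic bound, and whether static and dynamic prices can be separated.

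A negative answer for static prices alone would leave open that one clearance sale, or a few, could recover the logarithmic bound. We show that no constant number of price changes does so, and we determine what each change is worth.

### 1.1 The Model

We use the block model of [2]. The $k$ copies, called blocks, arrive one after another, and each buyer purchases a utility-maximizing set of unsold items.

An *$r$-phase pricing scheme* posts at most $r$ vectors of nonnegative item prices. It may switch to a new vector before any arrival, even within a block. Its decisions may depend on the distributions, on all past valuations and purchases, and on random coins, but not on the valuation of the arriving buyer. Static prices are the case $r=1$. The block-consistent prices of [2] use $r=k$ phases.

### 1.2 Our Contribution

Our first result determines the competition complexity for each fixed number of phases.

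**Main Result 1 (Theorem 1):** For all $r\ge1$ and $\varepsilon\in(0,1)$, the $(1-\varepsilon)$-competition complexity of $r$-phase pricing for XOS buyers lies between $\varepsilon^{-1/r}/(2^{13}r)$ and $r\varepsilon^{-1/r}$. The lower bound needs only two i.i.d. buyers per block.

The upper bound is a direct interpolation of the two proofs in [2]. The contribution is the lower bound, and above all the case $r\ge2$, in which the seller can react to what remains unsold. It shows that the two bounds of [2] are the ends of a hierarchy $\varepsilon^{-1},\varepsilon^{-1/2},\varepsilon^{-1/3},\dots$

Since the bound is explicit in $r$, it also limits how far the logarithmic scheme of [2] can be simplified. That scheme posts $\Theta(\log(1/\varepsilon))$ price vectors. For XOS buyers, any scheme that uses polylogarithmically many copies can save at most a factor $O(\log\log(1/\varepsilon))$ of them in the worst case (Corollary 1).

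Our second result shows that submodularity does not improve the exponent.

**Main Result 2 (Theorem 2):** For every fixed $r$, the $(1-\varepsilon)$-competition complexity of $r$-phase pricing is $\Omega(\varepsilon^{-1/r}/\log^{2+1/r}(1/\varepsilon))$ for i.i.d. buyers with coverage valuations.

Neither lower bound depends on tie-breaking, since ties have probability zero in our instances. We do not close the factor $O(r^2)$ in the first result or the logarithmic factors in the second.

### 1.3 Our Techniques

In both constructions the prophet obtains value about one per unit mass of items. The seller's problem is then to clear the stock, and two features of the valuations work against this.

First, each buyer has a small bonus that she forgoes by buying in bulk. Sales therefore stop once the total discount on the remaining stock falls below the bonus. Second, a deep discount leads buyers to take items that they value at less than one. The seller can afford a deep discount only on a small stock. Together, these features prevent a phase from shrinking the stock by a factor much larger than $k$.

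For XOS buyers, the main difficulty is that prices need not be uniform. A few deeply discounted items could keep buyers purchasing the others. We rule this out with nested bundles of increasing size and decreasing value per item, and with a potential that tracks the average discount.

Submodular valuations need a different construction, because a small bonus cannot lower the marginal values of a large set by much. We arrange the items in a tree. A buyer earns her bonus by purchasing a sparse random set of *keys* in one subtree, and these keys lower her marginal values in that subtree only. Purchases preserve the attractiveness of the best subtree, and we show that a price change costs it at most one level of the tree and a constant factor.

### 1.4 Related Work

Competition complexity goes back to Bulow and Klemperer [4], and was studied for i.i.d. dynamic pricing in [3]. Ezra and Garbuz extend the single-item results of [2] to correlated values and to random order [6].

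The closest lower bound is in [2, Appendix A]: for one item with point masses, a deterministic threshold needs $\Omega(1/\varepsilon)$ copies. That obstacle disappears under random tie-breaking, or with one price change.

Perez-Salazar, Singh and Toriello [13] study the i.i.d. prophet inequality with few thresholds, and Alaei et al. [1] study descending auctions with few price levels. Huang [10] bounds the power of few price levels when the supply of each item is large, rather than the number of buyers. His lower bounds also use other items as outside options.

Our XOS instance lets the prophet coordinate the buyers through a shared partition of the items. This device descends from Feige's partition systems [7], and Esfandiari and Hajiaghayi [5] use it to prove a $1-1/e$ bound for i.i.d. XOS buyers. The product form in our coverage valuations is familiar from lower bounds for welfare maximization [12].

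### 1.5 Organization

Section 2 gives the definitions, the upper bound, and conventions shared by the two constructions. Section 3 treats XOS valuations, and Section 4 treats coverage valuations.

## 2 Preliminaries

**Combinatorial Auctions.** There is a set $M$ of $m$ items, and a block consists of $n$ buyers with independent valuations $v_i\sim F_i$. We write $\mathrm{OPT}$ for the expected maximum welfare of one block.

A valuation is *XOS* if it is a maximum of nonnegative additive functions. It is a *coverage* valuation if it is a nonnegative combination of functions $T\mapsto\mathbf 1[T\cap E\ne\emptyset]$. Coverage valuations are submodular, and monotone submodular valuations are XOS [11].

**Definition 1** (Competition complexity). For a class of valuations, $k_r(\varepsilon)$ is the least positive integer such that, for every instance in the class and every $k\ge k_r(\varepsilon)$, some $r$-phase scheme on $k$ blocks has expected welfare at least $(1-\varepsilon)\mathrm{OPT}$.

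**An Upper Bound.** The next proposition uses the revenue and utility decomposition of [8]. Its cases $\kappa=1$ and $r=1$ are Theorems 3 and 4 of [2].

**Proposition 1.** *For XOS buyers and integers $r,\kappa\ge1$, some $r$-phase scheme on $r\kappa$ blocks has expected welfare at least $(1-(1+\kappa)^{-r})\mathrm{OPT}$. Hence $k_r(\varepsilon)\le r\varepsilon^{-1/r}$ for $\varepsilon\in(0,1)$.*

*Proof.* Take an optimal allocation for one block. Let $g_{ij}$ be the value of item $j$ in the additive function that attains buyer $i$'s value for her bundle, with $g_{ij}=0$ if she does not receive $j$. Put $g_j=\mathbb E\sum_i g_{ij}$, so that $\sum_jg_j=\mathrm{OPT}$.

Let $x_t=(1+\kappa)^{t-1-r}$ for $1\le t\le r+1$. Phase $t$ lasts $\kappa$ blocks and has prices $p_j=(1-x_t)g_j$.

A buyer of type $i$ can sample the other valuations and purchase the available items with $g_{ij}>p_j$. Her expected utility is therefore at least $\sum_j\Pr[j\text{ is available}]\,\mathbb E(g_{ij}-p_j)^+$. At most one $g_{ij}$ is positive for each $j$, so $\sum_i\mathbb E(g_{ij}-p_j)^+\ge g_j-p_j=x_tg_j$.

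Let $t_j$ be the phase in which $j$ is sold, or $r+1$ if it is never sold. Adding revenue and utility, the expected welfare is at least
$$\sum_jg_j\,\mathbb E\Big[1-x_{t_j}+\sum_{s<t_j}\kappa x_s\Big]=(1-x_1)\mathrm{OPT},$$
because $\kappa x_s=x_{s+1}-x_s$. For the last claim, take $\kappa=\lceil\varepsilon^{-1/r}\rceil-1$ and keep the last prices in any further blocks. ∎

**Conventions for the Lower Bounds.** We write $\mu(T)=|T|/m$ for the *mass* of $T$, and $\int_Tf=\frac1m\sum_{j\in T}f_j$. We write a price as $p_j=(1-x_j)/m$ and call $x_j\le1$ the *discount*. We put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The *weight* of a set $A$ is $w(A)=\int_Ax^+$.

Each construction specifies a random *base valuation* $v$. The actual valuation is $v(T)+\sum_{j\in T}\xi_j$, where the $\xi_j$ are independent and uniform on $[0,\eta/m]$ for a small $\eta>0$. This noise preserves both valuation classes and gives ties probability zero. It does not decrease $\mathrm{OPT}$, and it adds at most $\eta$ to the welfare.

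A buyer's purchase $T$ from the available set $A$ maximizes the base utility
$$u(T)=v(T)-\mu(T)+\int_Tx$$
up to an additive $\eta$. We will twice use the following rearrangement. If $T\subseteq A$ maximizes $\int_T(x-\zeta)$ up to $\eta$ for some function $\zeta$, then
$$\int_T(\zeta-x)^++\int_{A\setminus T}(x-\zeta)^+\le\eta.\tag{1}$$

Each base valuation comes with a *waste* function $\omega\ge0$ such that
$$v(T)\le\mu(T)+D-\omega(T),\tag{2}$$
where $D$ is a small constant of the construction.

**Lemma 1.** *Suppose that $N$ buyers arrive, $ND\le\delta/2$ and $\eta\le\delta/8$. Suppose also that, with probability at least $7/8$, the total waste or the final unsold mass is at least $\delta$. Then the expected welfare is at most $1-\delta/4$.*

*Proof.* By (2), the welfare is at most $1+ND+\eta$ minus the unsold mass and the total waste. Take expectations. ∎

## 3 XOS Valuations

This section proves our first result.

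**Theorem 1.** *For all $k,r\ge1$, there is an instance with two i.i.d. XOS buyers per block on which every $r$-phase scheme on $k$ blocks has expected welfare at most*
$$\Big(1-\tfrac14(2^{11}rk)^{-r}\Big)\mathrm{OPT}.$$
*Consequently, for XOS buyers and every $\varepsilon\in(0,1)$,*
$$\frac{\varepsilon^{-1/r}}{2^{13}r}\le k_r(\varepsilon)\le r\varepsilon^{-1/r}.$$

We give the instance in Section 3.1, analyze one purchase in Section 3.2, and complete the proof in Section 3.3.

*Warm-up: Uniform discounts.* The following informal calculation explains the parameters. Suppose that a phase starts with stock $\alpha$ and a common discount $x$. Buyers with an outside option worth $D$ stop purchasing in bulk when the stock reaches about $D/x$.

The outside options add about $kD$ to the welfare, so a loss of $\delta$ is possible only if $D$ is at most about $\delta/k$. If bulk sales waste a constant fraction of the discount, then the seller can afford only $x\approx\delta/\alpha$. The phase ends with stock about $\alpha/k$, and $r$ phases leave about $k^{-r}$.

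### 3.1 The Instance

Set
$$\beta=2^{11}rk,\qquad\alpha_t=\beta^{-t},\qquad\delta=\alpha_r,\qquad D=\frac{\delta}{4k},\qquad c_t=\frac12+\frac t{4r}.$$
Let $z_0=0$, and for $1\le t\le r$ let
$$z_t=\frac{2\delta}{\alpha_{t-1}},\qquad y_t=8rz_t<1.$$
Finally, put $\eta=Dy_1/(48r)$ and $h=\lceil64k/\eta^2\rceil$.

A *label* is a pair in $[h]^2$. An item is a vector $j$ with one coordinate $j_\ell\in[4r]$ for each label $\ell$, and $M$ contains all such vectors. In particular, $m\ge2/\eta$.

For each label $\ell$ and each $0\le t\le r$, the set $\{j:j_\ell\le2r+t\}$ is a *bundle of level $t$*. The set $\{j:j_\ell>2r\}$ is a further bundle of level $0$. A bundle of level $t$ has mass $c_t$.

A buyer draws $a\in[h]$ uniformly. She holds every label in which $a$ occurs, together with all bundles of these labels. Her base valuation is
$$v(T)=\max\Big\{D\cdot\mathbf 1[T\ne\emptyset],\ \max_{S}\,(1-z_{\mathrm{level}(S)})\,\mu(T\cap S)\Big\},$$
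where $S$ ranges over her bundles. This valuation is XOS, and (2) holds with $\omega(T)=(\mu(T)-v(T))^+$.

Two buyers with draws $a$ and $b$ both hold the label $(a,b)$. Giving them its two bundles of level $0$ shows that $\mathrm{OPT}\ge1$.

Call a buyer *typical* if, for the available set $A$ and the discounts $x$ at her arrival, every bundle $S$ that she holds satisfies
$$|\mu(A\cap S)-\mu(S)\mu(A)|\le\eta\qquad\text{and}\qquad|w(A\cap S)-\mu(S)w(A)|\le\eta.$$

**Lemma 2.** *Under every pricing scheme, all $2k$ buyers are typical with probability at least $7/8$.*

*Proof.* Condition on $A$ and $x$, which are independent of the arriving buyer. Let $f$ be $\mathbf 1_A$ or $x^+\mathbf 1_A$. For a uniformly random item, put $f_\ell=\mathbb E[f\mid j_\ell]-\mathbb Ef$. These functions are orthogonal projections of $f$ onto mutually orthogonal subspaces, so $\sum_\ell\|f_\ell\|_2^2\le1$. At most $\eta^{-2}$ labels therefore have $\|f_\ell\|_2>\eta$.

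For a bundle $S$ of label $\ell$, we have $|\int_Sf-\mu(S)\int_Mf|\le\|f_\ell\|_2$. The buyer holds each label with probability at most $2/h$. A union bound over both functions and all buyers gives failure probability at most $8k/(h\eta^2)\le1/8$. ∎

### 3.2 The Effect of One Purchase

Call a purchase $T$ *large* if $\mu(T)>2D$, and *small* otherwise. For $1\le t\le r$, define
$$\Psi_t(A)=w(A)-y_t\mu(A).$$
This potential is positive when the average positive discount exceeds $y_t$. The next lemma shows that large purchases are wasteful when it is positive, and that they essentially cannot make it positive.

**Lemma 3.** *Let a typical buyer make a large purchase $T$ from $A$, and let $1\le t\le r$. Then:*

*(a) $w(A)\ge D/2$ and $\mu(T)\le\frac34\mu(A)+\omega(T)+\eta$.*

*(b) If $\Psi_t(A)>0$, then $\omega(T)\ge z_t\mu(T)$.*

*(c) $\Psi_t(A\setminus T)\le\Psi_t(A)^++3\eta$.*

*Proof.* Two complementary bundles of level $0$ show that $v(T)\ge\mu(T)/2>D$. Hence $v(T)=(1-z_s)\mu(T\cap S)$ for some bundle $S$ of some level $s$.

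Let $\zeta$ equal $z_s$ on $S$ and $1$ elsewhere. Then $u(T')\ge\int_{T'}(x-\zeta)$ for every $T'$, with equality at $T$. It follows that (1) holds, and that $u(T)\le w(A\cap S)$.

(a) Since $u(T)\ge-\eta$, the price of $T$ is at most $\mu(T)+\eta\le2\mu(T)$. Some item of $T$ therefore costs at most $2/m\le\eta$. Buying this item alone gives utility at least $D-\eta$, so
$$w(A)\ge u(T)\ge D-2\eta\ge D/2.$$
The second claim follows from $v(T)\le\mu(A\cap S)\le\frac34\mu(A)+\eta$.

(b) Since $\omega(T)\ge z_s\mu(T)$, it suffices to show that $s\ge t$. Suppose not. Then $u(T)\le c_{t-1}w(A)+\eta$. Buying the available items of positive discount in a bundle of level $t$ gives utility at least $c_tw(A)-\eta-z_t\mu(A)$. Comparing the two yields
$$\frac{w(A)}{4r}\le z_t\mu(A)+3\eta<\frac{w(A)}{8r}+\frac D{16r}.$$
This contradicts $w(A)\ge D/2$.

(c) Let $B=\{j:\zeta_j<y_t\}$, which is either $S$ or empty. On $B$ we have $x^+-y_t\le(x-\zeta)^+$, and outside $B$ we have $y_t-x^+\le(\zeta-x)^+$. By (1),
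$$\int_{A\cap B}(x^+-y_t)-\int_T(x^+-y_t)=\int_{(A\cap B)\setminus T}(x^+-y_t)+\int_{T\setminus B}(y_t-x^+)\le\eta.$$
By typicality, the first integral on the left is at least $\mu(B)\Psi_t(A)-2\eta$. Hence $\Psi_t(A\setminus T)\le(1-\mu(B))\Psi_t(A)+3\eta$. ∎

### 3.3 Completing the Proof

**Lemma 4.** *Suppose that all buyers are typical and that the total waste is less than $\delta$. If phase $t$ starts with unsold mass at least $\alpha_{t-1}$, then it ends with unsold mass at least $\alpha_t$.*

*Proof.* The small purchases remove mass at most $2k\cdot2D=\delta$ in total. We distinguish two cases.

*Case 1: Every large purchase of the phase occurs while $\Psi_t>0$.* By Lemma 3(b), these purchases remove mass at most $\delta/z_t=\alpha_{t-1}/2$. The remaining mass is at least $\alpha_{t-1}/2-\delta\ge\alpha_t$.

*Case 2: Some large purchase of the phase occurs while $\Psi_t\le0$.* Every purchase increases $\Psi_t^+$ by at most $2Dy_t$. For a small purchase this is immediate, and for a large one it follows from Lemma 3(c). Hence $\Psi_t\le\delta y_t$ for the rest of the phase.

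Let $A$ be the available set just before the last large purchase of the phase. Lemma 3(a) gives $D/2\le w(A)\le y_t(\mu(A)+\delta)$. Therefore
$$\mu(A)\ge\frac D{2y_t}-\delta=16\alpha_t-\delta.$$
By Lemma 3(a) again, this purchase and the later small ones leave mass at least
$$\tfrac14(16\alpha_t-\delta)-\delta-\eta-\delta\ge\alpha_t.\qquad∎$$

*Proof of Theorem 1.* By Lemmas 2 and 4, with probability at least $7/8$ the total waste is at least $\delta$ or the final unsold mass is at least $\alpha_r=\delta$. Lemma 1, with $N=2k$, bounds the expected welfare by $1-\delta/4$. Since $\mathrm{OPT}\ge1$, the first claim follows.

Applying it with $k=k_r(\varepsilon)$ gives
$$(2^{11}r\,k_r(\varepsilon))^r\ge\frac1{4\varepsilon},\tag{3}$$
which implies the lower bound on $k_r(\varepsilon)$. The upper bound is Proposition 1. ∎

**Corollary 1.** *Fix $c>1$. For XOS buyers, the least $r$ with $k_r(\varepsilon)\le\ln^c(1/\varepsilon)$ is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

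*Proof.* For the lower bound, we may assume $r\le\ln(1/\varepsilon)$. Taking logarithms in (3) then gives $r\cdot O(\log\log(1/\varepsilon))\ge\ln(1/(4\varepsilon))$. For the upper bound, apply Proposition 1 with $r=\lceil\ln(1/\varepsilon)/((c-1)\ln\ln(1/\varepsilon))\rceil$. ∎

## 4 Coverage Valuations

We now prove that the exponent $1/r$ is also necessary for submodular buyers.

**Theorem 2.** *For every fixed $r\ge1$, as $\varepsilon\to0$,*
$$k_r(\varepsilon)=\Omega\left(\frac{\varepsilon^{-1/r}}{\log^{2+1/r}(1/\varepsilon)}\right)$$
*for coverage valuations. The bound holds with $O(\log(1/\varepsilon))$ i.i.d. buyers per block. The hidden constants depend on $r$.*

Section 4.1 gives the instance. Section 4.2 shows that the seller cannot afford a large total discount. Section 4.3 shows that buyers then keep some subtree stocked, and Section 4.4 completes the proof.

### 4.1 The Instance

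Put $\rho=4^{-r}$ and $\gamma=(\rho/4)^r$. Let $\beta$ be an integer that is sufficiently large in terms of $r$, and set
$$L=\lceil(r+3)\log_2\beta\rceil,\qquad D=\frac{\gamma}{8\beta^{r+1}},\qquad\chi=\frac{4D}\gamma,\qquad\delta=\frac{\gamma\beta D}{400rL},\qquad W=100L\delta.$$
A block has $L$ buyers. We assume that
$$k\le\frac{\gamma\beta}{800rL^2},\tag{4}$$
so the number $N=Lk$ of buyers satisfies $ND\le\delta/2$.

In this section, the constant in $O(\eta)$ depends only on $r$ and $\beta$. We choose $\eta$ sufficiently small after fixing these two, and then choose $m$ sufficiently large.

**Regions and tags.** Split the items equally among the leaves of a complete $\beta$-ary tree of depth $r$. A *region* is the set of items below a node. A region $R$ of depth $t$ has mass $\beta^{-t}$, and we put $D_R=\rho^tD$.

Each buyer gives every item a *tag*. In each leaf independently, she chooses a uniformly random assignment with the following exact shares. We take $m$ so that they are integral.

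- For each $t\in[r]$, a share $1/\beta$ of the items are *keys of depth $t$*.
- For each $i\in[L]$, a share $1/(4L)$ are *ordinary* items with *loss* $\zeta=2^{-i}$.
- The remaining share, which is at least $1/2$, are ordinary items with loss $\zeta=0$.

Let $K$ be the set of her keys and $Q$ the set of her ordinary items. For a region $R$ of depth $t\ge1$, let $K_R$ be the set of keys of depth $t$ in $R$. The sets $K_R$ partition $K$, and $\mu(K_R)=\mu(R)/\beta\ge2\chi$.

**Valuations.** With sums and products over the non-root regions, define
$$d_R(T)=\frac{\mu(T\cap K_R)}{\mu(K_R)},\qquad C(T)=1-\prod_R(1-d_R(T)),\qquad\theta_T(j)=\frac1{2\beta}\sum_{R\ni j}d_R(T).$$
The *premium* and the waste are
$$P(T)=\sum_RD_Rd_R(T)-\chi\Big(\sum_Rd_R(T)-C(T)\Big),\qquad\omega(T)=\int_{T\cap Q}(\zeta+\theta_T).$$
The base valuation is
$$v(T)=\mu(T)+P(T)-\omega(T).$$
Keys in a region earn a premium, but they lower the value of the ordinary items in that region through $\theta_T$. The term with $\chi$ discourages buying keys in several regions.

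**Lemma 5.** *The valuation $v$ is a coverage valuation, and $P(T)\le D$ for all $T$. If $P(T)>\gamma D/2$, then $P(T)\le D_Rd_R(T)$ for some non-root region $R$.*

*Proof.* Put $b_R=\mu(T\cap Q\cap R)/\mu(R)$. Expanding the definition gives
$$v(T)=\int_{T\cap Q}\Big(1-\zeta-\frac r{2\beta}\Big)+\sum_R\Big(\frac{\mu(K_R)}2-\chi+D_R\Big)d_R+\sum_R\frac{\mu(K_R)}2\big(1-(1-d_R)(1-b_R)\big)+\chi C.$$
All coefficients are nonnegative. If the functions $f_i$ are additive with values in $[0,1]$, then $1-\prod_i(1-f_i(T))$ is the probability that $T$ meets a random set. That set contains at most one independently drawn item for each $i$. Every term is therefore a coverage function.

For the remaining claims, list the regions $R_1,R_2,\dots$ so that $d_1\ge d_2\ge\cdots$, and put $C_i=1-\prod_{l\le i}(1-d_l)$. Since $C=\sum_id_i(1-C_{i-1})$, we have
$$P(T)=\sum_id_i\,(D_{R_i}-\chi C_{i-1}).$$
The $i$-th term is nonpositive once $C_{i-1}\ge D/\chi=\gamma/4$.

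If $d_1\ge\gamma/4$, this gives $P(T)\le D_{R_1}d_1\le D$. Otherwise, every positive term has $C_i<\gamma/2$. Since $\chi\ge D$, the $i$-th term is at most $Dd_i(1-C_{i-1})=D(C_i-C_{i-1})$. Hence $P(T)\le\gamma D/2$. ∎

In particular, (2) holds. The prophet can give each item to a buyer who has loss $0$ for it, whenever there is one. As $\delta=\gamma^2\beta^{-r}/(3200rL)$, for large $\beta$ we get
$$\mathrm{OPT}\ge1-2^{-L}\ge1-\delta/8.\tag{5}$$

Every item has marginal value below $2/m$, including the noise. Lowering all higher prices to $2/m$ does not affect any purchase, so we may assume $x\in[-1,1]$.

**Typical buyers.** At an arrival, list the available items of each region by non-increasing discount, breaking ties in a fixed order. Call the buyer *typical* if, for every interval $I$ of every list and every tag of share $\pi$, the items of $I$ with that tag have mass within $\eta$ of $\pi\mu(I)$.

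The tags are independent of the lists. We apply Hoeffding's inequality for sampling without replacement [9] in each leaf, and take a union bound over the polynomially many intervals. For large $m$, this shows that all buyers are typical with probability at least $7/8$.

The same estimate then holds for integrals of any monotone function $f$ of the discount with values in $[0,1]$. The integral of $f$ over the items of $I$ with a given tag is $\pi\int_If+O(\eta)$, because the level sets of $f$ are intervals.

For the rest of the section, we consider a run in which all buyers are typical and the total waste is less than $\delta$.

### 4.2 The Total Discount Is Small

Let a buyer purchase $T$ from $A$. With her keys held fixed, her utility is additive over ordinary items. Hence (1) gives
$$\int_{T\cap Q}(\zeta+\theta_T-x)^++\int_{(A\cap Q)\setminus T}(x-\zeta-\theta_T)^+\le\eta.\tag{6}$$

**Lemma 6.** *At every arrival, $w(A)\le W$. Moreover, the sum of $w(A)$ over the arrivals of one phase is at most $2W+2ND+O(\eta)$.*

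*Proof.* The buyer could purchase all available items with loss $0$ and positive discount. Since $u(T)\le w(T)+D$, we obtain
$$w(A)/2\le w(T)+D+O(\eta).\tag{7}$$
We bound $w(T)$ in three parts. First, the keys contribute at most $(r/\beta)w(A)+O(\eta)\le w(A)/4+O(\eta)$.

Second, let $H$ be the set of available items with $x>\max(4\theta_T,2^{1-L})$. The ordinary items of $T\setminus H$ contribute at most $4\omega(T)+2^{1-L}\le4\omega(T)+D$.

Third, we bound $w(H)$. Each $j\in H$ has a unique $i\in[L]$ with $2^{1-i}<x_j\le2^{2-i}$. Call $j$ *matched* if it is ordinary with loss $2^{-i}$. A matched item has $\zeta\ge x/4$ and $x-\zeta-\theta_T>x/4$. It therefore contributes at least $x/4$ to the waste if it is purchased, and to the left side of (6) if it is not. So the matched items have weight at most $4\omega(T)+4\eta$.

The function $\theta_T$ is constant on each leaf, so the items of $H$ with a given leaf and a given $i$ form an interval. By typicality, the matched items have weight $w(H)/(4L)+O(\eta)$. Hence $w(H)\le16L\omega(T)+O(\eta)$.

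Substituting the three bounds into (7) gives
$$w(A)\le(64L+16)\,\omega(T)+8D+O(\eta)\le W.$$
The purchases of one phase have total weight at most $W$, so summing (7) over the phase proves the second claim. ∎

### 4.3 Some Region Stays Stocked

For an ordinary tag with loss $\zeta$, let $\pi_\zeta$ be its share. Define
$$\phi(y)=\sum_\zeta\pi_\zeta\,(y-\zeta)^+,$$
so that $0\le\phi(y)\le y^+$. For a non-root region $R$ and a set $B\subseteq A\cap R$ of density $\lambda=\mu(B)/\mu(R)$, define the *gain*
$$G(A,R,B)=D_R\lambda-\frac1\beta\int_Bx^--\int_{A\cap R}\Big[\phi(x)-\phi\Big(x-\frac\lambda{2\beta}\Big)\Big].$$
The three terms account for buying the keys $B\cap K_R$. They are the premium, the amount by which these keys are overpriced, and the utility lost on ordinary items.

Let $G(A)$ be the maximum gain over $R$ and $B$. It is attained with $B$ an initial segment of the list of $R$, because only the middle term depends on more than the size of $B$.

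The next lemma is the main step. It holds even if successive buyers choose different regions.

**Lemma 7.** *Let a buyer purchase $T$ from $A$, and suppose that $G(A)-\frac r\beta w(A)\ge\gamma D$. Then, at the same prices,*
$$G(A\setminus T)\ge G(A)-\frac r\beta\,(w(A)+D)-O(\eta).$$

*Proof.* We first show that the buyer chooses a region of nearly maximum gain. Let $(R,B)$ attain $G(A)$, with $B$ an initial segment. The buyer could purchase $B\cap K_R$, together with all ordinary items whose marginal utility is then positive. By typicality,
$$u(T)\ge\int_A\phi(x)+G(A)-O(\eta).\tag{8}$$
On the other hand, her keys have weight at most $\frac r\beta w(A)+O(\eta)$, so
$$u(T)\le\frac r\beta w(A)-\int_{T\cap K}x^-+P(T)+\int_{A\cap Q}(x-\zeta-\theta_T)^++O(\eta).\tag{9}$$

The last integral is at most $\int_A\phi(x)+O(\eta)$. Comparing (8) and (9) shows that $P(T)\ge\gamma D-O(\eta)>\gamma D/2$. By Lemma 5, there is a region $R'$ such that $P(T)\le D_{R'}d$, where $d=d_{R'}(T)>\gamma/2$.

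Let $B'$ be the shortest initial segment of the list of $R'$ that contains $|T\cap K_{R'}|$ items of $K_{R'}$. Its density is $\lambda'=d+O(\eta)$. The items of $B'\cap K_{R'}$ are the cheapest available keys of $K_{R'}$, so
$$\int_{T\cap K}x^-\ge\int_{B'\cap K_{R'}}x^-=\frac1\beta\int_{B'}x^-+O(\eta).$$
Moreover, $\theta_T\ge d/(2\beta)$ on $R'$. Substituting these facts into (9) and using (8) gives
$$G(A,R',B')\ge G(A)-\frac r\beta w(A)-O(\eta).\tag{10}$$

We next show that the purchase nearly preserves this gain. Let $Z=T\cap Q\cap R'$, and replace $(A,B')$ by $(A\setminus T,B'\setminus T)$. Keys make up a share $r/\beta$ of $R'$. Also, $D_{R'}/\mu(R')\le(D/4)\beta^r=\gamma/(32\beta)$. The first term of the gain therefore falls by at most
$$\frac{rD}\beta+\frac\gamma{32\beta}\,\mu(Z).$$
The middle term does not decrease.

The integrand in the last term is nonnegative and nondecreasing in $\lambda$. Hence that integral falls by at least
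$$\int_Z\Big[\phi(x)-\phi\Big(x-\frac{\lambda'}{2\beta}\Big)\Big].$$
On $R'$ we have $\theta_T>\gamma/(4\beta)$. By (6), all but mass $O(\eta)$ of $Z$ thus has $x\ge\gamma/(8\beta)$. For these items, the tag with loss $0$ alone makes the integrand at least
$$\frac12\min\Big(x,\frac{\lambda'}{2\beta}\Big)\ge\frac\gamma{16\beta}.$$
This more than offsets the term with $\mu(Z)$, up to $O(\eta)$. So $G(A\setminus T,R',B'\setminus T)\ge G(A,R',B')-rD/\beta-O(\eta)$, and (10) completes the proof. ∎

### 4.4 Completing the Proof

The gain depends on the current prices. To pass from one phase to the next, we use the quantity
$$V(A)=\max_RD_R\,\frac{\mu(A\cap R)}{\mu(R)},$$
where the maximum now includes the root. It does not depend on prices, and $V(A)\ge G(A)$. Put $g_t=(\rho/4)^tD$, so that $V(M)=g_0$ and $g_r=\gamma D$.

**Lemma 8.** *If $V\ge g_{t-1}$ at the start of phase $t\le r$, then $V\ge g_t$ at its end.*

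*Proof.* Let $A$ be the available set at the start of the phase, and let $R$ attain $V(A)$. This region is not a leaf, because $g_{t-1}\ge g_{r-1}=4\rho^rD$. Call an item *closed* if its discount in this phase is less than $-D$.

*Case 1: At least half of $A\cap R$ is closed.* Each buyer purchases keys of mass at most $(r/\beta)\mu(R)$ from $R$. By (6), she purchases closed ordinary items of mass $O(\eta)$. At the end of the phase,
$$V\ge\frac{g_{t-1}}2-\frac{rND}\beta-O(\eta)\ge g_t,$$
where we use $rND/\beta\le\gamma D/(800L)$.

*Case 2: More than half of $A\cap R$ is not closed.* Let $B$ be this part. Average $G(A,R',B\cap R')$ over the $\beta$ children $R'$ of $R$. The first term averages to at least $\rho g_{t-1}/2=2g_t$. The middle term is at least $-D/\beta$. The last integral averages to at most $w(A)/\beta\le W/\beta$. Hence
$$G(A)\ge2g_t-\frac{D+W}\beta.$$

By Lemma 6, this initial error and all the error terms of Lemma 7 during the phase sum to at most
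$$\frac{D+W}\beta+\frac r\beta\,(2W+3ND)+O(\eta)<\frac{4rW}\beta=\gamma D\le g_t.$$
By induction over the arrivals, $G-\frac r\beta w\ge g_t\ge\gamma D$ holds before each purchase, so Lemma 7 applies throughout. At the end of the phase, $V\ge G\ge g_t$. ∎

*Proof of Theorem 2.* If all buyers are typical and the total waste is less than $\delta$, then Lemma 8 gives $V\ge\gamma D$ at the end of the run. Some region then has unsold density at least $\gamma$. The unsold mass is therefore at least $\gamma\beta^{-r}\ge\delta$.

By Lemma 1 and (5), whenever (4) holds, every $r$-phase scheme has expected welfare at most
$$1-\delta/4<(1-\delta/8)\,\mathrm{OPT}.$$

Recall that $\delta=\gamma^2\beta^{-r}/(3200rL)$. For small $\varepsilon$, take $\beta=\lfloor c\,(\varepsilon\log(1/\varepsilon))^{-1/r}\rfloor$, where $c>0$ depends only on $r$ and is small enough that $\delta/8\ge\varepsilon$. Then $L=O(\log(1/\varepsilon))$, and no $k$ satisfying (4) achieves a $(1-\varepsilon)$ fraction of $\mathrm{OPT}$. Hence $k_r(\varepsilon)=\Omega(\beta/L^2)$, which is the claimed bound. ∎
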